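# Worst-case number of singularities in embedding methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding method solves a variational inequality problem (VIP) by following a solution path, and it has to change the active set at each singularity of Type 2. We count these singularities for the four embeddings that Bouza Allende and Still provide for a VIP on $[0,1]^n$, when the operator is a strongly monotone polynomial map of degree at most $d$, with $d$ odd. Up to factors polynomial in $n$ and $d$, the worst case is $(d+1)^n$ for the standard embedding with fixed constraints. It is $(d+2)^n$ if the constraints are relaxed or the starting operator is a non-zero constant. For the penalty embedding it lies between $(d+2)^n$ and $(3d)^n$. With fixed constraints, no monotone $C^1$ starting operator that is chosen in advance and is not identically zero on the cube gives a base smaller than $d+1$. These lower bounds are attained by gradients of strongly convex polynomials and persist under small perturbations.

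**Keywords:** active set; lower bound; one-parametric embedding; singularity; variational inequality problem

**AMS Subject Classifications:** 49J40; 65K15; 90C31

## 1. Introduction

Given $\Phi:\mathbb R^n\to\mathbb R^n$ and $Y\subset\mathbb R^n$, consider the problem

$$\mathrm{VIP}(\Phi,Y):\qquad \text{find } y\in Y \text{ with } \Phi(y)^T(z-y)\ge 0\quad\forall z\in Y. \tag{1}$$

An embedding connects an easy problem at $t=0$ with (1) at $t=1$. Bouza Allende and Still [1] analysed such embeddings in terms of the five types of generic critical points of Jongen, Jonker and Twilt [2], which Gómez [3] had carried over to VIP. They concluded with the expectation that the method behaves better when $Y$ is convex and $\Phi$ is monotone.

Genericity tells us which singularities occur. In this article we ask how many occur, and how much the choice of embedding can reduce their number.

Let $Y=[0,1]^n$ and put $\lambda=(1-t)/t$ for $t\in(0,1)$. Four embeddings for this case are found in [1]. We list their operators and constraints, the first three after division by $t$.

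- **(S)** The standard embedding with fixed constraints: $\Phi(y)+\lambda(y-\hat y)$ on $[0,1]^n$, where $\hat y\in(0,1)^n$.
- **(R)** The standard embedding with relaxed constraints: $\Phi(y)+\lambda(y-\hat y)$ on $[-\lambda,1+\lambda]^n$, where $\hat y\in[0,1]^n$.
- **(C)** The embedding with constant start: $\Phi(y)+\lambda c$ on $[0,1]^n$, where $c\neq0$.
- **(P)** The penalty embedding: $\big(t\Phi(y)+(1-t)y,\ w-\hat w\big)$ in the variables $y$ and $w=(w',w'')\in\mathbb R^{2n}$, subject to
$$ty_i+(1-t)w_i'\ge0,\qquad ty_i+(1-t)w_i''\le1,\qquad \|(y,w)\|^2\le p.$$
Here $\hat w=(a,b)$ has positive components. The number $p$ is meant to be large, and we assume $p>n+\|\hat w\|^2$.

If $\Phi$ is strongly monotone, each of these problems has exactly one solution for every $t\in(0,1)$. Fix an embedding together with its data. Let $N(n,d)$ be the largest number of points of Type 2 on the solution path, taken over all polynomial maps $\Phi$ of degree at most $d$ that are strongly monotone on $\mathbb R^n$. Such maps have odd degree (Remark 1).

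**Theorem.** *For $n\ge2$, odd $d\ge 1$ and every choice of the embedding data as above, the following bounds hold.*

| Embedding | Lower bound for $N(n,d)$ | Upper bound for $N(n,d)$ |
|---|---|---|
| (S) | $(d+1)^{n-1}-1$ | $n^3(d+1)^{n-1}$ |
| (R) | $(d+2)^{n-1}-1$ | $2n^2(d+2)^n$ |
| (C) | $\big((d+2)^{n-1}-1\big)/n$ | $2n^2(d+2)^n$ |
| (P) | $(d+2)^{n-1}-1$ | $230\,n^4(3d)^n$ |

*Each lower bound holds for some $\Phi=\nabla f$, where $f$ is a strongly convex polynomial of degree at most $d+1$.*

Thus, for fixed $d$, the worst case of (S) is exponentially smaller than that of each alternative. For affine operators the four bases are exactly $2,3,3,3$. The reason is that the path of (S) meets the relative interiors of at most $n2^n$ of the $3^n$ faces of the cube, for every continuous monotone $\Phi$.

We also show that the base $d+1$ cannot be lowered by replacing $y-\hat y$ with another fixed monotone $C^1$ operator that is not identically zero on $Y$. The base rises to $d+2$ if arbitrary boxes are admitted, or if $\Phi$ is only required to be a uniform P-function.

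Exponentially long paths are classical for linear and quadratic problems. Murty [4] and Fathi [5] gave linear complementarity problems that need about $2^n$ pivots, in [5] with a symmetric positive definite matrix. Gärtner, Jaggi and Maria [6] obtained exponential regularization paths for support vector machines. The closest sharp result is due to Mairal and Yu [7], who proved that the Lasso path has $(3^n+1)/2$ segments in the worst case. The dual of their example is a quadratic program on a box of varying size. Our lower bounds for $d=1$ are counterparts of these results for the embeddings of [1].

For non-linear data, Bolte and Pauwels [8] constructed a smooth convex function whose Tikhonov path has infinite length. Disser and Mosis [9] forced the active-set method through all vertices of the cube with a polynomial of degree $n$. To our knowledge, the sharp bases for each degree and the separation of (S) from the other embeddings are new.

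Section 2 describes the points to be counted. Section 3 constructs a strongly convex model problem that has many of them. Section 4 obtains the model as a scaling limit of each embedding and proves the upper bounds. The Theorem follows from Propositions 7, 8, 10 and 11.

## 2. Preliminaries on parametric VIP

Consider a one-parametric VIP with a $C^1$ operator $\Psi(z,t)$ and finitely many $C^2$ constraints $G_j(z,t)\ge0$. A zero of a square system of equations is called *regular* if the Jacobian is non-singular there.

**Definition 1.** A feasible point $(z,t)$ with active index set $J_0$ is a *switch* if the following conditions hold.

1. The gradients $D_zG_j(z,t)$, $j\in J_0$, are linearly independent (LICQ).
2. For some $j^*\in J_0$ and $J_+=J_0\setminus\{j^*\}$, we have $\Psi=\sum_{j\in J_+}\mu_jD_zG_j$ with all $\mu_j>0$.
3. The point $(z,\mu,t)$ is a regular zero of
$$\Psi(z,t)-\sum_{j\in J_+}\mu_jD_zG_j(z,t)=0,\qquad G_j(z,t)=0\quad(j\in J_0). \tag{2}$$

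Suppose that $D_z\Psi$ is positive definite, not necessarily symmetric, and that the $G_j$ are concave in $z$. Then the Jacobian of the Lagrangian is non-singular when reduced to any subspace. Hence (2) without the equation $G_{j^*}=0$ defines a curve parametrized by $t$. Condition 3 says that $G_{j^*}$ has non-zero derivative along this curve, which is the transversality condition for Type 2 in [2,3].

So, for strongly monotone $\Phi$, **the switches of the four embeddings are exactly their solutions of Type 2.** In (S), (R) and (C), LICQ always holds. If such a problem is regular in the sense of [1], the switches are therefore all the singular points on its path.

Suppose now that the constraints are bounds on the variables. Let $I$ index the variables that lie strictly between their bounds, and let $z_k$ be the variable belonging to $j^*$. After elimination of $\mu$, condition 3 says that $(z,t)$ is a regular zero of

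$$\Psi_i(z,t)=0\quad(i\in I\cup\{k\}),\qquad z_i=\text{its active bound}\quad(i\notin I). \tag{3}$$

In this case the switches do not change when the components of $\Psi$ are multiplied by positive constants.

**Proposition 1.**

(a) *Switches are preserved by each of the following operations:*

- *a substitution $z=Ax+z^0$ with $A$ invertible, where $\Psi$ is replaced by $A^T\Psi$;*
- *a smooth change of parameter with non-zero derivative;*
- *multiplication of $\Psi$, or of a constraint, by a smooth positive function of the parameter.*

(b) *Let $\Psi^\varepsilon\to\Psi$ in $C^1$ and $G_j^\varepsilon\to G_j$ in $C^2$ as $\varepsilon\to0$, in a neighbourhood of $M$ distinct switches of $(\Psi,G)$. Then $(\Psi^\varepsilon,G^\varepsilon)$ has at least $M$ switches in that neighbourhood for small $\varepsilon$.*

*Proof.* The operations in (a) preserve LICQ and the signs of constraints and multipliers. They transform (2) by a local diffeomorphism of the unknowns and by multiplication with an invertible matrix function, so they preserve regular zeros.

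For (b), a regular zero of (2) persists under small $C^1$ perturbations of the system. LICQ and the inequalities $\mu_j>0$ for $j\in J_+$ and $G_j>0$ for $j\notin J_0$ are open conditions. □

The upper bounds use the two-homogeneous Bézout theorem.

**Proposition 2** (see [10]). *Consider $k+l$ polynomial equations in $(u,v)\in\mathbb C^k\times\mathbb C^l$, the $i$th of degree at most $d_i$ in $u$ and at most $e_i$ in $v$. The number of regular zeros is at most the coefficient of $\alpha^k\beta^l$ in $\prod_i(d_i\alpha+e_i\beta)$.*

**Remark 1.** A non-constant polynomial map that is monotone on $\mathbb R^n$ has odd degree. Suppose instead that its leading homogeneous part $H$ has even degree at least 2. The matrix $DH+DH^T$ is positive semidefinite everywhere and odd in $y$, so it vanishes. Then $\partial_i\partial_jH_k$ is symmetric in $i,j$ and skew-symmetric in $j,k$. It must be zero, which contradicts $\deg H\ge2$.

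## 3. A parametric model problem

From now on $m=n-1\ge1$, and coordinates in $\mathbb R^n$ are numbered $0,\dots,m$. We write $x=(x_0,x')$ and denote the unit vectors by $e_0,\dots,e_m$. In this section $d$ is odd, and we treat two cases together:

$$B=[0,\infty),\quad r=d+1\qquad\text{or}\qquad B=[0,1],\quad r=d+2.$$

By a *switch of a map* $H:\mathbb R^{m+1}\to\mathbb R^m$ we mean a switch of the VIP with operator $H$, variable $x'\in B^m$ and parameter $x_0$.

We first iterate a folding map. This familiar way of multiplying oscillations is used, for instance, in [11]. Here a Chebyshev polynomial supplies $d$ branches and each endpoint of $B$ supplies one more, while the degree of the operator stays at most $d$.

Let $T(s)=T_d(1-2s)$, where $T_d$ is the Chebyshev polynomial of degree $d$. Then $T(0)=1$, $T(1)=-1$ and $T(s)\le-1$ for $s\ge1$. Every value in $(-1,1)$ is taken at $d$ points of $(0,1)$ at which $T'\neq0$. Define

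$$P_1=2T(x_0),\qquad P_{k+1}=4P_k+2T(x_k)-4x_k. \tag{4}$$

Each $P_k$ is a polynomial of degree at most $d$ in $x_0,\dots,x_{k-1}$.

**Proposition 3.** *The map with components $H_k=x_k-P_k$, $k=1,\dots,m$, has at least $r^m-1$ switches.*

*Proof.* Let $\pi$ be the projection of $\mathbb R$ onto $B$. For given $x_0$, the VIP is solved recursively by $x_k=\pi(u_k)$, where $u_k=P_k(x_0,\dots,x_{k-1})$. By (4),

$$u_1=2T(x_0),\qquad u_{k+1}=g(u_k),\qquad g(u)=2T(\pi(u))+4\big(u-\pi(u)\big).$$

The map $g$ has two properties.

(i) Each $v\in(-2,2)$ has $r$ preimages in $(-2,2)\setminus\partial B$ at which $g'\ne0$. There are $d$ of them in $(0,1)$, and $(v-2)/4\in(-1,0)$ is another. If $B=[0,1]$, then $(v+6)/4\in(1,2)$ is a further one.

(ii) An orbit that starts in $\partial B$ never returns to $\partial B$. Indeed, $g(0)=2$ and $g(1)=-2$, and $g$ maps $\{|u|\ge2\}$ into itself. For $u\le-2$ we have $g(u)=2+4u\le-6$. For $u\ge2$ we have $g(u)=2T(u)\le-2$ if $B=[0,\infty)$, and $g(u)=4u-6\ge2$ if $B=[0,1]$.

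Fix $k$ and $\beta\in\partial B$. By (i), there are $dr^{k-1}$ values of $x_0$ for which

$$u_k=\beta,\qquad u_1,\dots,u_{k-1}\notin\partial B,\qquad \mathrm du_k/\mathrm dx_0\neq0.$$

By (ii), also $u_i\notin\partial B$ for $i>k$. Since $H_i=\pi(u_i)-u_i$, the constraint on $x_k$ is the only active constraint with zero multiplier.

To check regularity, omit the equation $x_k=\beta$ from (3). For each $i$ one equation remains, either $x_i=\text{const}$ or $x_i-P_i=0$. The Jacobian of these equations in $x'$ is unit lower triangular, so they define a curve over $x_0$. Locally, its components $x_1,\dots,x_{k-1}$ agree with those of the VIP solution, and hence its $k$th component is $u_k(x_0)$. As $\mathrm du_k/\mathrm dx_0\ne0$, the zero of (3) is regular.

Different pairs $(k,\beta)$ give different switches. In both cases $|\partial B|\,d\ge r-1$, so the number of switches is at least $(r-1)\sum_{k=1}^mr^{k-1}=r^m-1$. □

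Next we replace this triangular operator by a gradient. We use geometrically decreasing weights, as in the simulation of circuits by quadratic programs in [12]. An additional term makes the resulting polynomial convex on the whole space.

**Proposition 4.** *There are a strongly convex polynomial $F$ on $\mathbb R^n$ of degree at most $d+1$ and a set $X$ of $r^m-1$ switches of $(\partial_1F,\dots,\partial_mF)$ such that*

$$x_0>0\quad\text{and}\quad\partial_0F(x)<0\qquad\text{for all }x\in X. \tag{5}$$

*Proof.* Put $P_0=0$ and $\rho_k=(1+x_0^2+\dots+x_k^2)^{1/2}$. For $\eta,\theta>0$ let

$$F_k=\tfrac12x_k^2-x_kP_k+\eta\rho_k^{d+1},\qquad F=\sum_{k=0}^m\theta^kF_k.$$

These are polynomials of degree at most $d+1$, because $d$ is odd.

*The switches persist.* For $k\ge1$ we have $\partial_kF_k=H_k+\eta\,\partial_k\rho_k^{d+1}$. By Propositions 1(b) and 3, we can fix $\eta$ so small that $(\partial_kF_k)_{k=1}^m$ has at least $r^m-1$ switches. Since $F_j$ depends only on $x_0,\dots,x_j$,

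$$\theta^{-k}\partial_kF=\partial_kF_k+\sum_{j>k}\theta^{j-k}\partial_kF_j .$$

The right-hand side tends to $\partial_kF_k$ in $C^1$ on compact sets as $\theta\to0$. Positive factors in the components do not affect switches. So $(\partial_kF)_{k=1}^m$ has at least $r^m-1$ switches for all small $\theta$.

*$F$ is strongly convex.* For $\xi\in\mathbb R^n$ put

$$s_k=(\xi_0^2+\dots+\xi_k^2)^{1/2},\qquad E_k=\rho_k^{d-1}s_k^2.$$

Differentiation gives $\xi^TD^2(\rho_k^{d+1})\xi\ge(d+1)E_k\ge2E_k$. Since $\deg P_k\le d$, there is a constant $K_1$ such that for all $x$, $\xi$ and $k\ge1$,

$$\big|\xi^TD^2(x_kP_k)\xi\big|\le K_1\rho_{k-1}^{d-1}s_ks_{k-1}+K_1\rho_k\rho_{k-1}^{d-2}s_{k-1}^2. \tag{6}$$

The second term is absent if $d=1$. By Young's inequality there is a constant $K_2$, depending on $\eta$ but not on $\theta$, with

$$K_1s_ks_{k-1}\le\tfrac\eta2s_k^2+K_2s_{k-1}^2$$

and, if $d\ge3$,

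$$K_1\rho_k\rho_{k-1}^{d-2}\le\tfrac\eta2\rho_k^{d-1}+K_2\rho_{k-1}^{d-1}.$$

As $\rho_{k-1}\le\rho_k$ and $s_{k-1}\le s_k$, the right-hand side of (6) is at most $\eta E_k+2K_2E_{k-1}$. With $E_{-1}=0$ we obtain

$$\xi^TD^2F_k\,\xi\ge\eta E_k-2K_2E_{k-1}\qquad(k=0,\dots,m).$$

For $\theta\le\eta/(4K_2)$ it follows that

$$\xi^TD^2F\,\xi\ge(\eta-2K_2\theta)\sum_{k=0}^m\theta^kE_k\ge\tfrac\eta2\,\theta^m\|\xi\|^2.$$

Finally, select a set $X$ of $r^m-1$ switches. Translating $x_0$ and subtracting a large multiple of $x_0$ from $F$ gives (5). □

In an embedding, $x_0$ must be a variable that is driven by the parameter. We need three ways of arranging this. The following problems have parameter $\sigma$, and in the third $\omega=(\omega',\omega'')\in\mathbb R^{2n}$.

| Problem | Variables | Operator | Constraints |
|---|---|---|---|
| (M1) | $x$ | $\nabla F(x)+\sigma e_0$ | $x'\in B^m$ |
| (M2) | $x$ | $\nabla F(x)$ | $x'\in B^m$, $\ \sigma-x_0\ge0$ |
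| (M3) | $(x,\omega)$ | $(\nabla F(x),\omega)$ | $x'\in B^m$, $\ \sigma+\omega_0'-x_0\ge0$ |

**Proposition 5.** *Each $x\in X$ is the $x$-component of a switch of (M1), of (M2) and of (M3). For (M1) and (M2), this switch has $\sigma>0$.*

*Proof.* Let $\mu=-\partial_0F(x)>0$. In (M1) take $\sigma=\mu$. In (M2) take $\sigma=x_0$. In (M3) take $\sigma=x_0-\mu$ and $\omega_0'=\mu$, with all other components of $\omega$ zero. In the last two problems the additional constraint is active with multiplier $\mu$. Conditions 1 and 2 of Definition 1 then hold.

In each case, system (2) contains the corresponding system for $(\partial_1F,\dots,\partial_mF)$. That subsystem involves only $x$ and the multipliers of the bounds on $x'$, and its zero is regular. The remaining equations are linear in the remaining unknowns, with a constant matrix, and they determine these unknowns uniquely by the formulas above. So the Jacobian is block triangular with non-singular diagonal blocks. □

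## 4. Singularities of the embeddings

All lower bounds below follow one scheme. We choose an invertible affine substitution that depends on $\varepsilon>0$, define $f(y)$ as a positive multiple of $F(x)$, and put $\Phi=\nabla f$. Then $f$ is strongly convex and has degree at most $d+1$. After the operations of Proposition 1(a), the embedding converges to a model problem as $\varepsilon\to0$. Convergence is always meant on compact sets, in $C^1$ for operators and in $C^2$ for constraints. Propositions 1(b) and 5 then give the switches.

### 4.1. Standard embedding with fixed constraints

Here we allow $Y\subset\mathbb R^n$ to be any simple $n$-dimensional polytope, described by its facet inequalities. For a vertex $v$, let $U_v$ consist of the points of $Y$ that lie on no facet missing $v$. These sets form a relatively open cover of $Y$.

By Lebesgue's covering lemma there is a $\delta>0$ such that every subset of $Y$ whose pairwise distances are less than $\delta$ lies in one $U_v$. For a box we may take the shortest side length, because such a subset cannot meet two opposite facets. Put $\Delta=\max_{y\in Y}\|y-\hat y\|$.

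**Proposition 6.** *Let $\Phi$ be continuous and monotone on $Y$. For $\lambda>0$, let $y(\lambda)$ be the unique solution of the VIP on $Y$ with operator $\Phi(y)+\lambda(y-\hat y)$. Then the whole path lies in the union of at most $1+\lfloor\Delta^2/\delta^2\rfloor$ of the sets $U_v$. For (S), $n$ of these sets suffice, so the path meets the relative interiors of at most $n2^n$ faces.*

*Proof.* We begin with a classical estimate for regularization paths (cf. [13]). Let $\lambda>\lambda'$, $u=y(\lambda)-\hat y$ and $u'=y(\lambda')-\hat y$. Adding the two variational inequalities and using monotonicity gives $(\lambda u-\lambda'u')^T(u'-u)\ge0$. Equivalently,

$$(\lambda-\lambda')\,u^T(u'-u)\ge\lambda'\|u'-u\|^2.$$

Thus $u^T(u'-u)\ge0$, and hence

$$\|u'-u\|^2\le\|u'\|^2-\|u\|^2. \tag{7}$$

Divide the path into classes according to the integer $\lfloor\|y(\lambda)-\hat y\|^2/\delta^2\rfloor$. There are at most $1+\lfloor\Delta^2/\delta^2\rfloor$ classes. By (7), all distances within a class are less than $\delta$, so each class lies in some $U_v$.

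For (S) we have $\delta=1$ and $\Delta^2<n$. Each $U_v$ is the union of the relative interiors of the $2^n$ faces that contain $v$. □

**Proposition 7.** *Let $\Phi$ be a polynomial map of degree at most $d$, where $d\ge1$, and let it be monotone on $Y$. Then the embedding of Proposition 6 has at most*

$$\big(1+\lfloor\Delta^2/\delta^2\rfloor\big)\,n^2(d+1)^{n-1}$$

*switches. In particular, (S) has at most $n^3(d+1)^{n-1}$ switches.*

*Proof.* We count the switches in one set $U_v$. Take the $n$ constraints active at $v$ as coordinates. In $U_v$, only the resulting non-negativity constraints can be active, so each switch is a regular zero of a system (3).

There are $n$ choices of $k$, and $\binom{n-1}{j}$ choices of $I$ with $|I|=j$. After the active variables are set to zero, we have $j+1$ equations in $j$ free variables and $\lambda$. Their degree is at most $d$ in the free variables and at most 1 in $\lambda$. By Proposition 2 they have at most $(j+1)d^j$ regular zeros. So $U_v$ contains at most

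$$n\sum_{j=0}^{n-1}\binom{n-1}{j}(j+1)d^j\le n^2(d+1)^{n-1}$$

switches. Now apply Proposition 6. □

The matching lower bound holds for general starting operators.

**Proposition 8.** *Let $Y$ be a simple $n$-dimensional polytope. Let $\Theta\in C^1(\mathbb R^n,\mathbb R^n)$ be monotone and not identically zero on $Y$. For odd $d$ there is a strongly convex polynomial $f$ of degree at most $d+1$ such that the embedding $t\nabla f+(1-t)\Theta$ on $Y$ has at least $(d+1)^{n-1}-1$ switches with $t\in(0,1)$.*

*Proof.* The zero set of a continuous monotone map on $\mathbb R^n$ is convex (see [14]). Hence $\Theta(v)\ne0$ at some vertex $v$. The edge directions $q_0,\dots,q_m$ at $v$ form a basis, and we number them so that $q_0^T\Theta(v)\neq0$.

Choose $\bar y$ in the relative interior of the edge with direction $q_0$, so close to $v$ that $q_0^T\Theta(\bar y)\ne0$. Rescale $q_0$, possibly by a negative factor, so that $q_0^T\Theta(\bar y)=1$. Take $F$ from Proposition 4 with $B=[0,\infty)$, and set

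$$y=\bar y+\varepsilon x_0q_0+\varepsilon^2\sum_{i=1}^mx_iq_i,\qquad f(y)=\varepsilon F(x). \tag{8}$$

In the coordinates $x$, and after division by $\varepsilon$, the operator $\nabla f+\lambda\Theta$ becomes

$$\nabla F(x)+\lambda\big(q_0^T\Theta(y),\ \varepsilon q_1^T\Theta(y),\ \dots,\ \varepsilon q_m^T\Theta(y)\big)^T.$$

This converges to $\nabla F(x)+\lambda e_0$. The $m$ constraints active at $\bar y$ are positive multiples of $x_1,\dots,x_m$, and we normalize them to $x_i\ge0$. All other constraints converge to positive constants.

The limit is (M1) with $\sigma=\lambda$, apart from constraints that are never active. It has at least $(d+1)^m-1$ switches with $\lambda>0$, and these persist for small $\varepsilon$. □

The choice $\Theta(y)=y-\hat y$ gives the lower bound for (S).

The next result shows that the upper bound for (S) depends both on the shape of the box and on monotonicity. Recall that $\Phi$ is a *uniform P-function* if, for some $\kappa>0$ and all $y,z$,

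$$\max_i\,(y_i-z_i)\big(\Phi_i(y)-\Phi_i(z)\big)\ge\kappa\|y-z\|^2.$$

**Proposition 9.** *Let $d$ be odd and $\hat y\in(0,1)^n$.*

(a) *There are a positive diagonal matrix $\Lambda$ and a strongly convex polynomial $f$ of degree at most $d+1$ such that $\nabla f(y)+\lambda(y-\Lambda\hat y)$ has at least $(d+2)^{n-1}-1$ switches on the box $\Lambda[0,1]^n$.*

(b) *There is a polynomial uniform P-function of degree at most $d$ for which (S) has a unique solution path with at least $(d+2)^{n-1}-1$ points of Type 2.*

*Proof.* (a) Let $\Lambda=\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^2)$ and choose $s\in(0,1)\setminus\{\hat y_0\}$. Use (8) with $F$ constructed for $B=[0,1]$ and with

$$\bar y=se_0,\qquad q_0=e_0/(s-\hat y_0),\qquad q_i=e_i\quad(i\ge1).$$

The operator again converges to $\nabla F+\lambda e_0$. The constraints on $y_1,\dots,y_m$ now read $x'\in[0,1]^m$, and those on $y_0$ converge to positive constants. So we obtain (M1) with $r=d+2$.

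(b) Put $\Phi(y)=\Lambda^{-1}(\nabla f)(\Lambda y)$. The map $\Lambda^2\Phi$ is strongly monotone, so $\Phi$ is a uniform P-function. Transforming the problem in (a) to the unit cube gives the operator $\Lambda^2\big(\Phi(y)+\lambda(y-\hat y)\big)$. On a box, removing the factor $\Lambda^2$ changes neither the solutions nor the switches. The principal minors of the Jacobian remain positive, so the switches are of Type 2. □

**Remark 2.** For fixed $d$, Proposition 7 forces the ratio of the side lengths in (a) to grow exponentially in $n$. A monotone VIP on any box can be transformed to the unit cube, with the monotone operator $\Lambda\Phi(\Lambda y+y^0)$. Doing this before the standard embedding is applied lowers the worst-case base from $d+2$ to $d+1$.

### 4.2. Relaxed constraints and constant start

**Proposition 10.**

(a) *For any polynomial map $\Phi$ of degree at most $d$, where $d\ge1$, each of (R) and (C) has at most $2n^2(d+2)^n$ switches. The same bound holds for the standard embedding with fixed constraints on any box.*

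(b) *For odd $d$ there are strongly convex polynomials $f_R$ and $f_C$ of degree at most $d+1$ with the following property. Embedding (R) with $\Phi=\nabla f_R$ has at least $(d+2)^{n-1}-1$ switches, and (C) with $\Phi=\nabla f_C$ has at least $\big((d+2)^{n-1}-1\big)/n$.*

*Proof.* (a) There are $2n$ choices of $j^*$. If $j$ variables are free, there are $\binom{n-1}j2^{n-1-j}$ choices for the rest of the active set. Substitute the active bounds, which are affine in $\lambda$, into (3). This gives $j+1$ equations of degree at most $d$ in the free variables and at most $d+1$ in $\lambda$. By Proposition 2, the number of switches is at most

$$2n\sum_{j=0}^{n-1}\binom{n-1}j2^{n-1-j}(j+1)(d+1)d^j\le2n^2(d+2)^n.$$

(b) Take $F$ and $X$ from Proposition 4 with $B=[0,1]$.

*Embedding (R).* Set

$$y_0=-\varepsilon x_0,\qquad y_i=x_i\quad(i\ge1),\qquad\lambda=\varepsilon\sigma,\qquad f_R(y)=F(x).$$

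The transformed operator converges to $\nabla F$. For $i\ge1$, the constraints $y_i+\lambda$ and $1+\lambda-y_i$ converge to $x_i$ and $1-x_i$. For $i=0$,

$$(y_0+\lambda)/\varepsilon=\sigma-x_0,\qquad 1+\lambda-y_0\to1.$$

The limit is (M2). Its $|X|$ switches from Proposition 5 have $\sigma>0$, and they persist for small $\varepsilon$.

*Embedding (C).* Number the coordinates so that $|c_0|=\max_i|c_i|>0$, and put $L(x')=\sum_{i\ge1}c_ix_i$. On $[0,1]^m$ the range of $L$ is an interval of length at most $m|c_0|$. It can be covered by $n$ open intervals of length $|c_0|$. Hence there is a number $\zeta$ such that

$$0<\frac{\zeta-L(x')}{c_0}<1 \tag{9}$$

for at least $|X|/n$ points of $X$. Set

$$y_0=\frac{\zeta+\varepsilon x_0-L(x')}{c_0},\qquad y_i=x_i\quad(i\ge1),\qquad f_C(y)=\varepsilon F(x).$$

Then $c^Ty=\zeta+\varepsilon x_0$. So the transformed operator, divided by $\varepsilon$, equals $\nabla F+\lambda e_0$. The limit is (M1) with two further constraints, which come from the bounds on $y_0$. They are inactive at the points that satisfy (9), and the corresponding switches persist. □

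### 4.3. Penalty embedding

**Proposition 11.** *For odd $d$ there is a strongly convex polynomial $f$ of degree at most $d+1$ such that (P) with $\Phi=\nabla f$ has at least $(d+2)^{n-1}-1$ switches. For every polynomial map of degree at most $d$, (P) has at most $230\,n^4(3d)^n$ switches.*

*Proof. Lower bound.* Take $F$ for $B=[0,1]$, and recall that $\hat w=(a,b)$ with $a_0>0$. Set

$$y_0=-\varepsilon^3(a_0+\varepsilon x_0),\qquad y_i=x_i\quad(i\ge1),\qquad w=\hat w+\varepsilon\omega,$$

$$\lambda=\varepsilon^3(1+\varepsilon\sigma/a_0),\qquad f(y)=\varepsilon^2F(x).$$

For bounded $\sigma$ and small $\varepsilon$, we have $t=1/(1+\lambda)\in(0,1)$ and $1-t=O(\varepsilon^3)$. With $A=\operatorname{diag}(-\varepsilon^4,1,\dots,1)$, the transformed operator divided by $\varepsilon^2$ is

$$\big(t\nabla F(x)+\varepsilon^{-2}(1-t)Ay,\ \omega\big).$$

It converges to $(\nabla F(x),\omega)$.

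After division by $t$, the linear constraints read $y_i+\lambda w_i'\ge0$ and $1+\lambda-y_i-\lambda w_i''\ge0$. For $i\ge1$ their left-hand sides converge to $x_i$ and $1-x_i$. For $i=0$ the second converges to 1, and the first satisfies

$$\varepsilon^{-4}(y_0+\lambda w_0')=\sigma+\omega_0'-x_0+\varepsilon\sigma\omega_0'/a_0\ \longrightarrow\ \sigma+\omega_0'-x_0.$$

The ball constraint converges to $p-\|x'\|^2-\|\hat w\|^2$, which is positive on $[0,1]^m$. So the limit is (M3), apart from inactive constraints, and $(d+2)^m-1$ switches persist.

*Upper bound.* Let $\mu_i',\mu_i''\ge0$ be the multipliers of

$$G_i'=ty_i+(1-t)w_i',\qquad G_i''=1-ty_i-(1-t)w_i'',$$

and let $\nu\ge0$ be the multiplier of $\frac12\big(p-\|(y,w)\|^2\big)$. At a switch,

$$(1+\nu)w'=a+(1-t)\mu',\qquad(1+\nu)w''=b-(1-t)\mu''.$$

With $\tau=(1+\nu)/(1-t)$, this gives

$$\tau(G_i'+G_i'')=\tau-(b_i-a_i)+(1-t)(\mu_i'+\mu_i'').$$

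If $b_i-a_i<\tau$, the two constraints cannot both be active. If $b_i-a_i\ge\tau$, they cannot both be inactive. The set $\{i:b_i-a_i\ge\tau\}$ takes at most $n+1$ values as $\tau$ varies. Taking the ball constraint into account, at most $2(n+1)3^n$ active sets occur. Each allows at most $2n+1$ choices of $j^*$.

Fix an active set and $j^*$. System (2) has $q\le5n+1$ equations. Let the second group of unknowns consist of $t$ and, if it occurs, $\nu$. Let the first group consist of all other unknowns.

Every equation has degree at most 1 in the second group. In the first group, $n$ equations have degree at most $d$, the ball equation (if present) has degree 2, and the others have degree at most 1. Proposition 2, with $l\in\{1,2\}$, gives at most $2\binom ql d^n\le q^2d^n$ regular zeros. For $n\ge2$, the total is at most

$$2(n+1)(2n+1)(5n+1)^2(3d)^n\le230\,n^4(3d)^n.\qquad\square$$

**Remark 3.** By Proposition 1(b), each lower bound in the Theorem holds for all maps in a neighbourhood of $\nabla f$ in the strong topology $C_S^3$. If the neighbourhood is small enough, these maps are also strongly monotone. Every dense class of operators therefore contains such examples, and no genericity assumption of the kind used in [1] excludes them.

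## 5. Conclusions

For strongly monotone polynomial VIP of odd degree $d$ on the unit cube, the standard embedding with fixed constraints has worst-case base $d+1$. No other fixed, non-zero, monotone $C^1$ starting operator on the cube improves this base. Relaxed constraints and a constant start give the base $d+2$, and the penalty embedding gives at least $d+2$.

This makes precise the benefit of monotonicity anticipated in [1]. For (S), monotonicity lowers the base by exactly one. For (R) and (C), it does not lower the base. The results also give a quantitative reason for the preference expressed in [1] for the standard embedding over the penalty embedding on box constraints.

We have not determined the exact polynomial factors, nor the base of the penalty embedding for $d\ge3$. Our examples use widely separated scales, and they concern methods that detect every change of the active set. They give no lower bound for methods that follow the path only approximately.
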